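\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsfonts,amsthm}
\usepackage{geometry}
\usepackage{cite}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\conv}{\operatorname{conv}}

\title{\textbf{Topological DeepONets and a characterization of B-convexity by network width}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent
Topological DeepONets with one hidden branch layer are universal on every
Hausdorff locally convex space $X$. We show that their efficiency depends on
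$X$, and we identify the property of $X$ that decides it. Consider Lipschitz
operators on a compact set covered by $N$ balls whose radius is a fixed fraction
of the required accuracy. If $X$ is a B-convex Banach space, that is, one which
does not contain the spaces $\ell_1^k$ uniformly, then a branch width
quasi-polynomial in $N$ always suffices. In every other Banach space, the norm
itself can require width $\exp(N^c)$, even with arbitrary continuous activations
and unrestricted weights. The second case includes $L_1$ and the spaces of
continuous functions of the Chen--Chen theorem. For general locally convex
spaces, we prove that width $\exp(N^{o(1)})$ always suffices if and only if the
space satisfies a seminorm version of B-convexity.
\end{abstract}

\section{Introduction}

Operator learning is concerned with nonlinear mappings
\[
G:V\longrightarrow C(K;\R^m),
\]
where $V$ is a compact subset of an infinite-dimensional space $X$ and
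$K\subset\R^d$ is compact. Chen and Chen \cite{Chen} proved that, when $X$ is a
space of continuous functions, every continuous $G$ is a uniform limit of sums of
products of two shallow networks. One network reads the input $u\in V$, and the
other reads the point $y\in K$. These are the branch and the trunk of the DeepONet
of Lu et al.\ \cite{Lu}. Ismailov \cite{Ism} introduced \emph{topological
DeepONets}, whose branch neurons evaluate arbitrary continuous linear functionals,
and proved that they are universal on every Hausdorff locally convex space.
Shukla and Karniadakis \cite{Shukla} implemented this architecture and analyzed
its discrete error.

Universality thus makes no distinction between $L_2$, $L_1$, spaces of continuous
functions and spaces of test functions. It leaves open whether a network of
reasonable size exists in each of them.

A natural scale for this question is the number $N$ of balls of radius
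$\varepsilon$ needed to cover $V$, since $N$ values determine a Lipschitz operator
up to $O(\varepsilon)$. Lanthaler \cite{Lan} showed that, in every Banach space,
the number of bits needed to encode Lipschitz functionals is at least a covering
number of $V$. Related complexity bounds are due to Mhaskar and Hahm \cite{MH} and
to Lanthaler and Stuart \cite{LS}. Upper bounds are usually obtained by projecting
onto finitely many coordinates and approximating in those coordinates; see
\cite{MH,LMK,Liu}. Liu and Shen \cite{Liu} relate the stability of such reductions
to the uniform approximation property. In general, however, the number of
coordinates is a power of $N$, and the resulting bound for a shallow network is
exponential in a power of $N$.

The purpose of this paper is to determine the spaces in which this exponential
cost is real. The answer is given by B-convexity, the condition found by Beck
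\cite{Beck} in his work on the strong law of large numbers. Let $X$ be a Banach
space, let $V$ lie in its unit ball, and let $G$ be $1$-Lipschitz. We prove the
following alternative.
\begin{itemize}
\item[1)] If $X$ is B-convex, then $G$ is within $6\varepsilon$ of a ReLU DeepONet
whose single hidden branch layer has at most
\[
(2+1/\varepsilon)^{C(\log N)^C}
\]
neurons, where $C$ depends only on $X$.
\item[2)] If $X$ is not B-convex, then for every $L$ there are $\varepsilon,c>0$
and, for all large $N$, convex sets $V$ on which approximating $u\mapsto\|u\|$
within $L\varepsilon$ takes at least
\[
\exp(N^c)
\]
neurons. This holds for all continuous activations and all weights.
\end{itemize}
No Banach space has intermediate behavior. We also prove a corresponding
characterization for all locally convex spaces.

The lower bound concerns one explicit function, and it is far larger than the
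number of bits that describe a Lipschitz function to the given accuracy. It is
therefore closer to depth separation in Euclidean spaces \cite{ES,SRV} than to the
counting bounds above. Its proof has to work in $L_1$, which contains no large
cubes $\ell_\infty^k$. We use Riesz products as a nonlinear substitute for a cube.
Conversely, the upper bound has to work without an inner product, a smooth norm
or reflexivity. It rests on a partition of unity whose long products have short
exact expansions.

Section~2 contains the definitions and three lemmas. Section~3 provides the tool
for handling unrestricted weights. Section~4 proves the two bounds and the
characterization. Section~5 applies them to the classical spaces.

\section{Topological networks and B-convex spaces}

In what follows, $X$ is a real Hausdorff locally convex space with dual $X^*$.
Seminorms on $X$ are assumed continuous. For a seminorm $q$, we put
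$B_q=\{q\le1\}$ and write $X_q$ for the normed space $X/\ker q$. The space $\R^m$
carries the maximum norm, and $\|\cdot\|_K$ is the uniform norm on $K$. The letters
$C,c$ denote positive constants that may change from line to line. They are
absolute unless a dependence is indicated.

\begin{definition}[Ridge sums and branch width]
A \emph{ridge sum of length $n$} is a function
$h(u)=\sum_{i=1}^n\varphi_i(f_i(u))$ with $f_i\in X^*$ and $\varphi_i\in C(\R)$.
A \emph{topological DeepONet of branch width $n$} with activation
$\sigma\in C(\R)$ is an operator
\[
\widehat G(u)(y)=\sum_{k}\Bigl(\sum_{i=1}^n c_{ki}\,
\sigma(f_i(u)-\vartheta_i)\Bigr)t_k(y).
\]
Here $f_i\in X^*$, $\vartheta_i\in\R$, $c_{ki}\in\R^m$, and the $t_k$ are finitely
many networks on $\R^d$ with one hidden layer.
\end{definition}

This is the architecture of \cite{Ism}, with a neuron shared by several branch
outputs counted once. For fixed $y$, each component of $\widehat G(u)(y)$ is a
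ridge sum of length $n$. The ReLU activation is $\sigma(t)=\max(t,0)$.

\begin{definition}[B-convex space]
For seminorms $p\le q$, let $\lambda_k(p,q)$ be the supremum of all $\gamma\ge0$
for which there are $x_1,\dots,x_k\in B_q$ with
\[
p\Bigl(\sum_{i=1}^k a_ix_i\Bigr)\ge\gamma\sum_{i=1}^k|a_i|
\qquad\text{for all }a\in\R^k.
\]
The space $X$ is \emph{B-convex} if for every $p$ there is $q\ge p$ such that
$\lambda_k(p,q)\to0$ as $k\to\infty$.
\end{definition}

The sequence $\lambda_k(p,q)$ is nonincreasing. For a normed space, the definition
is the usual one: $X$ does not contain the spaces $\ell_1^k$ uniformly. By theorems
of Giesy and Pisier (see \cite[Chapter~13]{DJT}), this is equivalent to $X^*$
having some type $t>1$. That is, for a constant $T$ and independent random signs
$\epsilon_j$,
\begin{equation}\label{eq:type}
\E\Bigl\|\sum_j\epsilon_jf_j\Bigr\|\le T\Bigl(\sum_j\|f_j\|^t\Bigr)^{1/t}
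\end{equation}
for all finite families in $X^*$. We write $t'=t/(t-1)$.

A \emph{trigonometric series} is a finite or countable sum $P=\sum_jc_je^{if_j}$
with $c_j\in\mathbb C$ and $f_j\in X^*$. Its \emph{weight} relative to a compact
set $V$ is
\[
\sum_j|c_j|\,(1+|f_j|_V),\qquad |f|_V=\sup_V|f|.
\]
The weight is subadditive and submultiplicative, and it bounds $|P|$ on all of
$X$. The next lemma is a standard form of the Maurey--Barron argument
\cite{Barron}.

\begin{lemma}\label{lem:trig}
Let $V\subset X$ be compact.
\begin{itemize}
\item[(a)] Let $|f|_V\le1$, and let $\varphi\in C^2(\R)$ satisfy
$|\varphi|,|\varphi'|,|\varphi''|\le M$ on $[-2,2]$. Then $\varphi\circ f$
coincides on $V$ with a trigonometric series of weight at most $CM$ whose
frequencies are multiples of $f$.
\item[(b)] Let $P$ have weight at most $M$, where $M\ge1$, and frequencies in a
subspace $E\subset X^*$ of dimension at most $r$, where $r\ge1$. For $0<\tau<1$,
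the function $\re P$ is within $\tau$ on $V$ of a ReLU network with one hidden
layer and at most $Cr(M/\tau)^5$ neurons.
\end{itemize}
\end{lemma}

\begin{proof}
For (a), multiply $\varphi$ by a smooth function that equals $1$ on $[-1,1]$ and
is supported in $[-2,2]$. Expand the product in a Fourier series on $[-\pi,\pi]$,
and use the Cauchy--Schwarz inequality and Parseval's identity.

For (b), delete the terms with $|f_j|_V>M/\tau$, which costs at most $\tau$. The
real part of the rest is $A\,\E\cos(f(u)+\vartheta)$, where $0\le A\le M$ and the
pair $(f,\vartheta)$ is random. In the seminorm
$\sup\{|f(u)|:f\in E,\ |f|_V\le1\}$ on $\operatorname{span}V$, the set $V$ has a
$(\tau/M)^2$-net of at most $(3M^2/\tau^2)^r$ points. By Hoeffding's inequality,
some average of at most $Cr(M/\tau)^3$ samples has error at most $\tau$ on the net.
All the functions involved are $M^2/\tau$-Lipschitz, so the error on $V$ is at most
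$3\tau$. Finally, approximate each cosine on $[-M/\tau,M/\tau]$ within $\tau/M$ by
a piecewise linear function with at most $C(M/\tau)^2$ pieces. The total error is
at most $5\tau$, and we replace $\tau$ by $\tau/5$.
\end{proof}

B-convexity enters the upper bound only through the next lemma. The link between
type and shattering used in it goes back to Gurvits \cite{Gur}.

\begin{lemma}\label{lem:cells}
Let $p\le q$ and $\lambda_k(p,q)\to0$. For $0<\delta<1$ there is a number
$v(\delta)\ge1$, depending only on $p,q,\delta$, with the following property. If
$f_1,\dots,f_r\in X^*$ and $|f_j|\le p$, then $B_q$ is a union of at most
\[
\exp\bigl(Cv(\delta)\log^2(2r/\delta)\bigr)
\]
sets on each of which every $f_j$ has oscillation at most $\delta$. If $X_q^*$
satisfies \eqref{eq:type}, one can take $v(\delta)=C_{t,T}\,\delta^{-t'}$.
\end{lemma}

\begin{proof}
A set $\mathcal K\subset[-1,1]^r$ is said to \emph{$\gamma$-shatter} a set $I$ of
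coordinates if there are levels $h_j$ such that, for every
$\epsilon\in\{\pm1\}^I$, some $z\in\mathcal K$ satisfies
$\epsilon_j(z_j-h_j)\ge\gamma$ for all $j\in I$. We use the following consequence
of a theorem of Alon, Ben-David, Cesa-Bianchi and Haussler
\cite[Lemma~3.5]{ABCH}. If $\mathcal K$ does not $c\delta$-shatter any $v$
coordinates, then it is a union of at most $\exp(Cv\log^2(2r/\delta))$ sets of
diameter at most $\delta$ in the maximum norm.

Take $\mathcal K=\{(f_j(x))_j:x\in B_q\}$ and $\gamma=c\delta$, and suppose that
$I$ is shattered. Half the difference of the points corresponding to $\epsilon$
and $-\epsilon$ is a point $x\in B_q$ with
\begin{equation}\label{eq:shatter}
\epsilon_jf_j(x)\ge\gamma\qquad(j\in I).
\end{equation}
If $|I|=2^k$, identify $I$ with $\{\pm1\}^k$, and let $x_i$ satisfy
\eqref{eq:shatter} for the signs $\epsilon_j=j_i$. Applying $f_j$, where $j$ is the
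vector of signs of $a$, gives $p(\sum a_ix_i)\ge\gamma\sum|a_i|$. Hence we may take
$v(\delta)=2^k$ for any $k$ with $\lambda_k(p,q)<\gamma$. Under \eqref{eq:type},
inequality \eqref{eq:shatter} gives $\gamma|I|\le T|I|^{1/t}$, that is,
$|I|\le(T/\gamma)^{t'}$.
\end{proof}

A product of $r$ factors $1-b_j$ normally expands into $2^r$ terms. We now show
that, for suitably staggered thresholds, a much shorter expansion is exact. The
random choice in the proof is the one used for $\varepsilon$-nets \cite{HW}.

\begin{lemma}\label{lem:short}
Let a set $V$ be a union of $Q$ subsets on each of which the real functions
$\phi_1,\dots,\phi_r$ have oscillation at most $\delta$. Let $L,s$ be positive
integers with $s\ge\lceil r^{1/L}\rceil\log(3Q)$. After reordering the functions,
there are numbers $t_j\in[0,2(L-1)\delta]$ with the following property. If
$b_j:V\to[0,1]$ and
\[
b_j=0\ \text{ where }\phi_j\le t_j,\qquad
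b_j=1\ \text{ where }\phi_j\ge t_j+\delta,
\]
then each product $\prod_{j\le k}(1-b_j)$ equals on $V$ a sum of at most
$(r+1)^{Ls}$ terms $\pm\prod_{j\in S}b_j$ with $|S|\le Ls$.
\end{lemma}

\begin{proof}
Put $\rho=\lceil r^{1/L}\rceil$ and $J_L=\{1,\dots,r\}$. We construct sets
$J_L\supset\dots\supset J_1$ with $|J_l|\le\rho^l$. Suppose that $J_l$ is given and
$l\ge2$. For each of the $Q$ subsets $U$, let
\[
E_{U,l}=\{j\in J_l:\ \sup\nolimits_U\phi_j>2(l-1)\delta\}.
\]
A sample of $\rho^{l-1}$ independent uniform elements of $J_l$ misses a given
subset of size greater than $s$ with probability at most $e^{-s/\rho}<1/Q$. Thus
we can choose $J_{l-1}$ to meet every $E_{U,l}$ of size greater than $s$.

Put $J_0=\emptyset$. We say that $j$ has level $l$ if
$j\in J_l\setminus J_{l-1}$, and we then set $t_j=2(l-1)\delta$. Order the indices
by increasing level.

Suppose that, at a point $u\in U$, more than $s$ of the functions $b_j$ of level
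$l$ are nonzero. Then $l\ge2$, because $|J_1|\le\rho\le s$, and $|E_{U,l}|>s$.
For $j\in J_{l-1}\cap E_{U,l}$ we have $\phi_j(u)>(2l-3)\delta\ge t_j+\delta$.
Hence $b_j(u)=1$ for some $j$ of level less than $l$.

Let $I_l$ be the set of indices $j\le k$ of level $l$. We claim that
\[
\prod_{l=1}^L\ \prod_{j\in I_l}(1-b_j)
=\prod_{l=1}^L\ \sum_{S\subset I_l,\ |S|\le s}(-1)^{|S|}\prod_{j\in S}b_j
\qquad\text{on }V.
\]
At a given point, the $l$th factors on the two sides agree if at most $s$ of the
$b_j$, $j\in I_l$, are nonzero. If this condition fails at some level, consider the
first such level. All earlier factors agree, and one of them is zero by the
preceding paragraph. This proves the claim, and it remains to multiply out the
right-hand side.
\end{proof}

\section{Ridge sums with unrestricted parameters}

A bounded ridge sum may consist of very large terms that cancel. Vardi and Shamir
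\cite{VS} removed large weights from ReLU networks by adding layers. For our lower
bound the depth must be preserved, and we use the following auxiliary result.

\begin{theorem}\label{thm:weights}
There is an absolute constant $n_0$ with the following property. Let $B$ be a
symmetric convex body in a finite-dimensional space $Y$. Let $h$ be a ridge sum of
length $n\ge n_0$ with $|h|\le1$ on $B$. Then there is a trigonometric series $P$,
of weight at most $\exp((\log n)^{25})$ relative to $B$, such that for every
$x\in\frac14B$
\[
|P(x)-h(x')|\le1/n\qquad\text{for some }x'\in x+n^{-1}B.
\]
\end{theorem}

We may assume that $h$ is not constant. After absorbing constant terms, rescaling,
and padding with zero terms, we have $|f_i|_B=1$ for all $i$. Passing to the
quotient by the common kernel of the $f_i$, we may also assume $\dim Y\le n$.
Choose $v_i\in B$ with $f_i(v_i)=1$. Fix an Auerbach basis, that is, a basis
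$e_j\in B$ whose coordinate functionals satisfy $|e_j^*|_B=1$. In this section $n$
is sufficiently large, and
\[
\ell=\lceil\log n\rceil,\qquad R=2n^5,\qquad \nu=n^{14}.
\]
We shall use the following \emph{selection principle}. A bounded set in a space of
dimension at most $\nu$ contains at most $\nu$ elements of which all its elements
are linear combinations with coefficients of modulus at most $2$. To see this,
choose from the set a basis of its span whose determinant has at least half the
supremal modulus, and apply Cramer's rule.

We first smooth $h$ and show that the translates of the result almost lie in a
space of dimension $\nu$.

\begin{lemma}\label{lem:rank}
There is a real function $g$ on $Y$, with $|g|\le1$, such that
\begin{itemize}
\item[(a)] $g$ is the Fourier integral of a bounded function supported in
$\Sigma=\{f:|f|_B\le R\}$;
\item[(b)] for each $x\in\frac14B$ there is $x'\in x+n^{-1}B$ with
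$|g(x)-h(x')|\le2^{1-n}$;
\item[(c)] there is a subspace $E\subset C(\frac12B)$ with $\dim E\le\nu$ such that
each $g(x+\cdot)$, $x\in\frac14B$, is within $2^{1-n}$ of $E$ on $\frac12B$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\alpha_1$ be the $2n$-fold convolution of the law of
$(4n^3)^{-1}\sum\xi_je_j$, where the $\xi_j$ are independent with a fixed smooth
density supported in $[-1,1]$. Then $\alpha_1$ is supported in $\frac1{2n}B$.
Placing one derivative on each factor, we get
$\|D^{2n}(h*\alpha_1)\|\le(Cn^4)^{2n}\le R^{2n}$ on $\frac56B$. Here the norm of a
multilinear form is its supremum on $B\times\dots\times B$.

Let $\alpha_2$ be the law of $\sum\xi_j'e_j$, where the $\xi_j'$ are independent
with density proportional to $(\sin(n^3t)/(n^3t))^{2n}$. Its Fourier transform is
supported in $\Sigma$, and its mass outside $\frac1{2n}B$ is at most $2^{-n}$.
Hence $g=(h1_B)*\alpha_1*\alpha_2$ satisfies (a) and (b).

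Let $F$ be any ridge sum with directions $f_1,\dots,f_n$ and smooth profiles. For
$x\in\frac12B$, the point $f_1(x)v_1$ lies in $\frac12B$, and the vector
$w=x-f_1(x)v_1$ lies in $B\cap\ker f_1$. We have
$|F(x)|\le|F(f_1(x)v_1)|+\sup_{B/2}|\partial_wF|$, and $\partial_wF$ is a ridge sum
with directions $f_2,\dots,f_n$. By induction,
\begin{equation}\label{eq:jets}
\sup_{B/2}|F|\le\sum_{j=0}^{n-1}\ \sup_{|t|\le1/2}\|D^jF(tv_{j+1})\|.
\end{equation}
Let $\Lambda F$ be the list of the forms $D^jF(tv_i)$ with $j<2n$, $i\le n$ and
$t\in[-\frac12,\frac12]\cap(4R^2)^{-1}\mathbb Z$. Since $D^jF(x)$ lies in the span
of $f_1^{\otimes j},\dots,f_n^{\otimes j}$, the linear map $\Lambda$ has rank at
most $2n^3(4R^2+1)\le\nu$. Suppose that $\Lambda F=0$ and
$\|D^{2n}F\|\le R^{2n}$ on $\frac12B$. Taylor's formula bounds each term on the
right of \eqref{eq:jets} by $R^{2n}(4R^2)^{-n}$, so $|F|\le n4^{-n}$ on
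$\frac12B$.

Apply the selection principle to the images under $\Lambda$ of the functions
$(h*\alpha_1)(x+\cdot)$, $x\in\frac13B$, and let $E$ be the span of the selected
functions. Every function of this family is within $(2\nu+1)n4^{-n}\le2^{-n}$ of
$E$ on $\frac12B$. Averaging with respect to $\alpha_2$ gives (c).
\end{proof}

The next lemma gives a very accurate approximation on a small ball. We split $g$
into pieces whose frequencies are concentrated, and replace each piece by a
modulated Taylor polynomial. The recursion in Step~2 is modeled on Littlestone's
trees \cite{Lit} and on partial identification \cite{WY}.

\begin{lemma}\label{lem:local}
For every $x_0\in\frac14B$, the function $g_0=g(x_0+\cdot)$ is within
$e^{-\ell^{13}}$ on $\frac14\ell^{-10}B$ of a trigonometric series of weight at
most $e^{C\ell^{14}}$ relative to $B$.
\end{lemma}

\begin{proof}
Use the norm on $Y$ for which $\frac14B=\{\|x\|\le\ell^{20}\}$, and put
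$\eta=e^{-\ell^{15}}$. For complex measures $\mu$ and bounded functions $F$, define
\[
(\mu F)(x)=\int F(x+y)\,d\mu(y),\qquad \widehat\mu(f)=\int e^{if}\,d\mu,
\]
\[
\|\mu\|=\int e^{\|y\|^{3/4}}d|\mu|(y),\qquad
|F|_*=\sup_xe^{-\|x\|^{3/4}}|F(x)|,\qquad [\mu]=|\mu g_0|_*.
\]
The measures of finite norm form a commutative normed algebra under convolution,
which we write as multiplication, with unit $1=\delta_0$. We have
$|\mu F|_*\le\|\mu\|\,|F|_*$, and hence $[\mu\mu']\le\|\mu\|\,[\mu']$. We write
$\mu\equiv\mu'$ if $\widehat\mu=\widehat{\mu'}$ on $\Sigma$. In that case
$\mu g_0=\mu'g_0$.

Let $J\mu\in\mathbb C^{\dim E}$ consist of the integrals
$\int_{B/4}e(x_0+y)\,d\mu(y)$, where $e$ runs through a basis of $E$. If $J\mu=0$,
then Lemma~\ref{lem:rank}(c) gives $|\mu g_0|\le(2^{1-n}+\eta)\|\mu\|$ on
$\frac14B$. Outside $\frac14B$ we have $e^{-\|x\|^{3/4}}\le\eta$. Thus
\begin{equation}\label{eq:J}
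J\mu=0\quad\Longrightarrow\quad[\mu]\le2\eta\|\mu\|.
\end{equation}
Suppose that measures $z_i,z_i'$, $0\le i\le\nu$, satisfy $z_i'z_i\equiv z_i$ and
$[z_i'z_j]\le\vartheta$ for $i\ne j$. Then
\begin{equation}\label{eq:diag}
\min_i[z_i]\le\nu\vartheta+2(\nu+1)\,\eta\,\max_i\|z_i\|\,\max_i\|z_i'\|.
\end{equation}
Indeed, take a relation $J(\sum a_jz_j)=0$ with $a_i=\max_j|a_j|=1$, apply
\eqref{eq:J}, and multiply by $z_i'$.

Fix an even function $\psi$ of Gevrey order $6/5$, supported in $[-1,1]$, with
$\sum_{j\in\mathbb Z}\psi(\xi-j)=1$. The inverse Fourier transforms of $\psi(\xi)$
and $\xi\psi(\xi)$ are $O(e^{-|t|^{4/5}})$. Hence, for $\|v\|\le1$ and
$j\in\mathbb Z$, there are measures $\beta_{v,j}$ and $\beta_{v,j}'$ on $\R v$, of
norm at most $C$, with transforms
\[
\psi(f(v)-j)\qquad\text{and}\qquad(f(v)-j)\,\psi(f(v)-j).
\]
For integers $t$, put $\theta_{v,t}=\sum_{j\ge t,\,|j|\le R}\beta_{v,j}$. Then
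$\|\theta_{v,t}\|\le n^6$. On $\Sigma$, the transform of $\theta_{v,t}$ is $1$ where
$f(v)\ge t$ and $0$ where $f(v)\le t-1$. Therefore
\begin{equation}\label{eq:rel}
\theta_{v,t}\theta_{v,t_1}\equiv\theta_{v,t_1}\quad(t<t_1),\qquad
\theta_{v,t}\theta_{-v,t_1}\equiv0\quad(t+t_1\ge2).
\end{equation}

\medskip
\noindent\emph{Step 1. Removing many half-spaces at once.}
Put $W=2\lceil\log_2\nu\rceil+1$, and let $t(v)$ be any integer-valued function on
the unit ball. We claim that there are at most $\nu$ vectors $w_i$ in that ball and
measures $\chi,\kappa_i$ of norm at most $e^{C\ell^3}$ such that
\begin{equation}\label{eq:or}
1\equiv\chi+\sum_i\kappa_i\theta_{w_i,t(w_i)},\qquad
[\chi\,\theta_{v,t(v)+W}]\le e^{C\ell^3}\eta\quad(\|v\|\le1).
\end{equation}
Choose the $w_i$ by applying the selection principle to the vectors
$J\theta_{v,t(v)+W}$. By \eqref{eq:J}, it suffices to obtain the inequality in
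\eqref{eq:or} for $v=w_i$. Write
\[
\theta_i^{(a)}=\theta_{w_i,t(w_i)+a},\quad
\theta_S^{(a)}=\prod_{i\in S}\theta_i^{(a)},\quad
s=\lceil2\log_2(\nu+1)\rceil,\quad M=(1+n^6\nu)^s.
\]
By the \emph{size} of a formal sum of signed monomials in the $\theta_i^{(a)}$,
$a\ge0$, we mean the sum of $n^{6\deg}$ over its monomials. The size is
submultiplicative and bounds the norm. We show by induction on $l$ that for each
index set $I$ with $|I|\le2^l$ there is such a sum $\chi_I$, with constant term $1$
and size at most $M^{l+1}$, for which
\begin{equation}\label{eq:orind}
[\chi_I\theta_i^{(2l+1)}]\le M^{5l}\eta\qquad(i\in I).
\end{equation}
For $l=0$, take $\chi_I=\prod_{i\in I}(1-\theta_i^{(0)})$.

Let $|I|\le2^{l+1}$. We first find $I'\subset I$, of size $\lceil|I|/2\rceil$, with
\begin{equation}\label{eq:half}
[\chi_{I'}\theta_S^{(2l+2)}]\le(3\nu+2)M^{5l+3}\eta
\qquad(S\subset I,\ |S|=s).
\end{equation}
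There is nothing to prove if $|I|<s$. Otherwise, assign to each $I'$ a set $S(I')$
that maximizes the left-hand side. Choose $I_0,\dots,I_\nu$ independently and
uniformly among the subsets of size $\lceil|I|/2\rceil$, and put $S_i=S(I_i)$. For
$i\ne j$, the set $I_j$ misses $S_i$ with probability at most $2^{-s}$. Since
$\nu(\nu+1)2^{-s}<1$, there is a choice with $I_j\cap S_i\ne\emptyset$ for all
$i\ne j$. Apply \eqref{eq:diag} to
\[
z_i=\chi_{I_i}\theta_{S_i}^{(2l+2)},\qquad z_i'=\theta_{S_i}^{(2l+1)}.
\]
Here $\|z_i\|\le M^{l+2}$ and $\|z_i'\|\le M$, and \eqref{eq:orind} allows
$\vartheta=M^{5l+2}\eta$. Hence one of the $I_i$ satisfies \eqref{eq:half}.

Now define
\[
\chi_I=\chi_{I'}\sum_{S\subset I,\ |S|<s}(-1)^{|S|}\theta_S^{(2l+2)}.
\]
Its size is at most $M^{l+2}$. After multiplication by $\theta_i^{(2l+3)}$, the
terms indexed by $S$ and $S\cup\{i\}$ cancel in pairs, by \eqref{eq:rel}. Each
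remaining term has $i\notin S$ and $|S|=s-1$, and is equivalent to
$\pm\chi_{I'}\theta_{S\cup\{i\}}^{(2l+2)}\theta_i^{(2l+3)}$. By \eqref{eq:half},
their total contribution is at most
$\nu^{s-1}n^6(3\nu+2)M^{5l+3}\eta\le M^{5l+5}\eta$. This completes the induction.

Let $\chi=\chi_I$ for the full index set and $l=\lceil\log_2\nu\rceil$. Every
nonconstant monomial is equivalent to a multiple of some $\theta_i^{(0)}$. Since
$\log M\le C\ell^2$, we obtain \eqref{eq:or}.

\medskip
\noindent\emph{Step 2. Decomposition.}
Call a measure $\mu$ \emph{$0$-rich} if $[\mu]>e^{\ell^3}\eta$. Call it
\emph{$(j+1)$-rich} if $\mu\theta_{v,t}$ and $\mu\theta_{-v,t_1}$ are both $j$-rich
for some $v,t,t_1$ with $t+t_1\ge3$. These notions respect the relation $\equiv$.

Let $j_0=\lceil\log_2(\nu+1)\rceil$. The unit $1$ is not $j_0$-rich. Otherwise, the
leaves of the resulting binary tree would give $\nu+1$ measures $z_i$, each
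$0$-rich and each a product of $j_0$ factors $\theta_{v,t}$. Form $z_i'$ by
lowering every threshold in $z_i$ by one. By \eqref{eq:rel}, inequality
\eqref{eq:diag} applies with $\vartheta=0$. It gives
$\min[z_i]\le e^{C\ell^2}\eta$, a contradiction.

Suppose that $\mu$ is $j$-rich but not $(j+1)$-rich. Let $t(v)-1$ be the largest
integer $t$ for which $\mu\theta_{v,t}$ is $j$-rich. It exists because
$\theta_{v,-R}\equiv1$ and $\theta_{v,t}=0$ for $t>R$. Moreover,
\begin{equation}\label{eq:t}
|t(v)|\le R+1,\qquad t(v)+t(-v)\le4.
\end{equation}
By Step~1, $\mu\equiv\mu\chi+\sum_i\kappa_i\cdot\mu\theta_{w_i,t(w_i)}$, and none
of the measures $\mu\theta_{w_i,t(w_i)}$ is $j$-rich.

Start from $\mu=1$ and let $j$ run from $j_0-1$ down to $0$. In round $j$, expand
in this way each current measure $\mu$ that is $j$-rich, set the term containing
$\chi$ aside, and carry the $\kappa_i$ as coefficients. After the last round, no
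current measure is $0$-rich. As there are at most $C\ell$ rounds, we get
\begin{equation}\label{eq:decomp}
g_0=\sum_aF_a+F',\qquad |F'|_*\le e^{C\ell^4}\eta,
\end{equation}
with at most $e^{C\ell^4}$ terms. Each $F=F_a$ has the form $\mu g_0$ and, for some
function $t(v)$ satisfying \eqref{eq:t},
\begin{equation}\label{eq:piece}
|F|_*\le e^{C\ell^4},\qquad
|\theta_{v,t(v)+W}F|_*\le e^{C\ell^4}\eta\quad(\|v\|\le1).
\end{equation}

\medskip
\noindent\emph{Step 3. Taylor expansion of the pieces.}
Discard the pieces with $|F|_*\le\sqrt\eta$, and fix one of the others. Let
$\omega_v=\sum_{|j-t(v)|\le W+4}\beta_{v,j}$. Then
\[
1-\omega_v\equiv\theta_{v,\,t(v)+W+5}+\theta_{-v,\,W+5-t(v)}.
\]
By \eqref{eq:rel}, \eqref{eq:t} and \eqref{eq:piece}, we have
$|F-\omega_vF|_*\le e^{C\ell^4}\eta$.

On functions of the form $\mu g_0$, the operator $\partial_v-it(v)$ acts as the
measure
\[
i\sum_{|j|\le R}\bigl(\beta_{v,j}'+(j-t(v))\beta_{v,j}\bigr),
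\]
whose norm is at most $n^{11}$. On functions of the form $\omega_v\mu g_0$, only
the terms with $|j-t(v)|\le W+5$ contribute, and their total norm is at most
$C\ell^2$. Put $k=\ell^{13}$. For $1\le j\le k$ we obtain
\begin{equation}\label{eq:deriv}
|(\partial_v-it(v))^jF|_*
\le(C\ell^2)^j|\omega_vF|_*+n^{11j}e^{C\ell^4}\eta
\le(C\ell^2)^j|F|_*.
\end{equation}

Choose $x_1$ with $e^{-\|x_1\|^{3/4}}|F(x_1)|\ge\frac12|F|_*$, and define the linear
functional $f_0(v)=\operatorname{Im}(\partial_vF(x_1)/F(x_1))$. The case $j=1$ of
\eqref{eq:deriv} gives $|f_0(v)-t(v)|\le C\ell^2$ for $\|v\|\le1$. In particular,
$|f_0|_B\le n^6$. By the binomial formula, $\widetilde F=e^{-if_0}F$ satisfies
\[
|\partial_v^j\widetilde F(x)|\le(C\ell^2)^j\,e^{C\ell^4+\|x\|^{3/4}}
\qquad(j\le k,\ \|v\|\le1).
\]
On the ball $\|x\|\le\ell^{10}$, which is $\frac14\ell^{-10}B$, the Taylor
polynomial of $\widetilde F$ of degree $k-1$ at the origin has error at most
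$e^{\ell^8}(C\ell^{12})^k/k!\le e^{-2k}$. By polarization, the moduli of its
coefficients in the coordinates $e_j^*$ have sum at most $n^{Ck}$. By
Lemma~\ref{lem:trig}(a), each coordinate coincides on $B$ with a trigonometric
series of weight at most $C$. Thus $F$ is within $e^{-2k}$ on this ball of a series
of weight at most $e^{C\ell^{14}}$.

Sum over the pieces in \eqref{eq:decomp}. The total error on the ball is at most
$e^{C\ell^4}(e^{-2k}+e^{\ell^8}\sqrt\eta)\le e^{-\ell^{13}}$.
\end{proof}

We pass from the small ball to $\frac14B$ by the maximal volume method for
low-rank approximation \cite{GT}.

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
Put $s=\ell^{10}$, $\gamma=e^{-\ell^{12}}$ and $B_j=\frac j{4s}B$. We prove the
following for $j=0,\dots,s$. For every $u\in B_{s-j}$, the function
$x\mapsto g(u+jx/s)$ is within $(4\nu)^j\gamma$ on $\frac14B$ of a trigonometric
series of weight at most $e^{C_0j\ell^{14}}$, where $C_0$ is a fixed absolute
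constant. For $j=0$ the function is constant.

Assume the assertion for some $j<s$. Choose $0\le r\le\nu+1$ and points
$u_1,\dots,u_r\in B_{s-j}$, $w_1,\dots,w_r\in B_j$ that maximize
\[
\gamma^{-r}|\det A|,\qquad A=[g(u_a+w_b)]_{a,b\le r},
\]
where the empty determinant is $1$. Comparison with minors shows that the entries
of $A^{-1}$ have modulus at most $1/\gamma$. By Lemma~\ref{lem:rank}(c), $A$ is
entrywise within $2^{1-n}$ of a matrix of rank at most $\nu$. If $r=\nu+1$, a null
vector of that matrix would give $1\le r^22^{1-n}/\gamma$, which is false. Hence
$r\le\nu$.

Define $c_a(u)=\sum_bg(u+w_b)(A^{-1})_{ba}$. Replacing a row of $A$ shows that
$|c_a(u)|\le1$ on $B_{s-j}$. Adding a row and a column shows that
\[
\Bigl|g(u+w)-\sum_ac_a(u)g(u_a+w)\Bigr|\le\gamma
\qquad(u\in B_{s-j},\ w\in B_j).
\]
Consequently, for $u\in B_{s-j-1}$ and $x\in\frac14B$, the value $g(u+(j+1)x/s)$ is
within $\gamma$ of
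\[
\sum_ac_a(u+x/s)\,g(u_a+jx/s).
\]
Apply Lemma~\ref{lem:local} at the points $u+w_b\in\frac14B$. It shows that
$x\mapsto c_a(u+x/s)$ is within $\nu\gamma^{-1}e^{-\ell^{13}}\le\gamma$ of a series
of weight at most $e^{C\ell^{14}}$. The other factors are covered by the induction
hypothesis. The resulting series has weight at most $e^{C_0(j+1)\ell^{14}}$ if
$C_0$ is large enough, and its error is at most
$\gamma+\nu(\gamma+2(4\nu)^j\gamma)\le(4\nu)^{j+1}\gamma$.

For $j=s$ we obtain a series of weight at most
$e^{C_0\ell^{24}}\le\exp((\log n)^{25})$ that is within
$e^{C\ell^{11}-\ell^{12}}$ of $g$ on $\frac14B$. The theorem now follows from
Lemma~\ref{lem:rank}(b).
\end{proof}

\section{The width of DeepONets on locally convex spaces}

An operator $G:V\to C(K;\R^m)$ is called \emph{$p$-nonexpansive} if
$\|G(u)-G(v)\|_K\le p(u-v)$ for all $u,v\in V$. We begin with the upper bound.

\begin{theorem}\label{thm:upper}
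Let $p\le q$ and $\lambda_k(p,q)\to0$. There is a function
$\beta(N)\le N^{o(1)}$, depending only on $p$ and $q$, with the following property.
Let $V\subset DB_q$ be a compact set covered by $N\ge3$ translates of
$\varepsilon B_q$, and let $G:V\to C(K;\R^m)$ be $p$-nonexpansive. Then there is a
ReLU DeepONet $\widehat G$ of branch width at most $(2+D/\varepsilon)^{\beta(N)}$
such that
\[
\sup_{u\in V}\|G(u)-\widehat G(u)\|_K\le6\varepsilon.
\]
If $X_q$ is B-convex, so that $X_q^*$ satisfies \eqref{eq:type} for some $t>1$,
one can take
\[
\beta(N)=C_{t,T}\,(\log N)^{4t'+7}.
\]
\end{theorem}

\begin{proof}
By scaling, we may assume $\varepsilon=1$. Let $V\subset\bigcup_{i\le N}(a_i+B_q)$,
where each of these balls contains a point $u_i\in V$. By the Hahn--Banach
theorem, there is a symmetric list $f_1,\dots,f_r\in X^*$, with $r=N^2$ and
$|f_j|\le p$, such that the seminorm $p_0=\max_jf_j$ agrees with $p$ on all the
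differences $a_i-a_k$. If $u\in V\cap(a_k+B_q)$, then
\begin{equation}\label{eq:p0}
p(u-u_i)\le2+p_0(a_k-a_i)\le3+p_0(u-a_i).
\end{equation}

Fix an integer $L\ge1$, and put $\delta_1=(2L)^{-1}$ and $\delta=(2L)^{-2}$. By
Lemma~\ref{lem:cells}, $V$ is a union of $Q$ sets of $p_0$-diameter at most
$\delta$, where
\begin{equation}\label{eq:Q}
\log(3Q)\le Cv(\delta)\log^2(NL).
\end{equation}
Let $s$ be the least integer with $s\ge\lceil r^{1/L}\rceil\log(3Q)$.

We apply Lemma~\ref{lem:short} twice. First apply it, with $\delta_1$, to the $N$
functions $2-p_0(u-a_i)$. This gives an ordering of the centers and thresholds
$t_i$. Put $\rho_i=2-t_i-\delta_1$, so that $1\le\rho_i\le2-\delta_1$.

Next, for each $i$, apply the lemma with $\delta$ to the $r$ functions
$f_j(u-a_i)-\rho_i$. This gives thresholds $t_{ij}\ge0$ with
$t_{ij}+\delta\le\delta_1$. Fix a smooth function $\zeta:\R\to[0,1]$ that is $0$ on
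$(-\infty,0]$ and $1$ on $[1,\infty)$, and define
\[
b_i(u)=\prod_{j=1}^r\Bigl(1-\zeta\Bigl(\frac{f_j(u-a_i)-\rho_i-t_{ij}}{\delta}\Bigr)\Bigr).
\]
Then $b_i(u)=1$ if $p_0(u-a_i)\le\rho_i$, and $b_i(u)=0$ if
$p_0(u-a_i)\ge\rho_i+\delta_1$. These are exactly the conditions required in the
first application of the lemma.

Put
\[
\eta_i=b_i\prod_{k<i}(1-b_k)=\prod_{k<i}(1-b_k)-\prod_{k\le i}(1-b_k).
\]
At each point of $V$, some $b_i$ equals $1$. Hence the $\eta_i$ are nonnegative and
sum to $1$ on $V$. Also, $\eta_i(u)=0$ if $p_0(u-a_i)\ge2$. By \eqref{eq:p0},
\begin{equation}\label{eq:pou}
\Bigl\|G(u)-G(u_1)-\sum_i\eta_i(u)\bigl(G(u_i)-G(u_1)\bigr)\Bigr\|_K\le5
\qquad(u\in V).
\end{equation}

By Lemma~\ref{lem:trig}(a), each function $\zeta(\cdots)$ above coincides on $V$
with a trigonometric series of weight at most $w=C((1+D)/\delta)^2$. The short
expansion of $b_i$ gives weight at most $((r+1)w)^{Ls}$. The short expansions of
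the two products in $\eta_i$ then give weight at most
\[
M=((r+1)w)^{3L^2s^2}.
\]
All frequencies lie in the span of $f_1,\dots,f_r$.

Approximate each $\eta_i$ by Lemma~\ref{lem:trig}(b), with $\tau=1/(4N(1+D))$.
Since $\|G(u_i)-G(u_1)\|_K\le2D$, this adds at most $\frac12$ to the error in
\eqref{eq:pou}. The constant term needs one more neuron. ReLU networks with one
hidden layer are dense in $C(K)$ \cite{Pinkus}, so we can replace the components
of the finitely many functions $G(u_i)$ by trunk networks, adding at most
$\frac12$ again. We obtain a DeepONet with error at most $6$ and branch width
$n\le1+CNr(M/\tau)^5$. Thus
\[
\log n\le CL^2s^2\log(NL)\log(2+D).
\]

For fixed $L$, inequality \eqref{eq:Q} gives $s\le C_{L,p,q}N^{2/L}\log^2N$. Hence
$\log n\le C_{L,p,q}N^{5/L}\log(2+D)$, and minimizing over $L$ yields
$\beta(N)\le N^{o(1)}$. Under \eqref{eq:type}, take $L=\lceil\log_2r\rceil$. Then
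$s\le C_{t,T}(\log N)^{2t'+2}$, which gives the last assertion.
\end{proof}

We turn to the lower bound. Let $k$ be a large integer and let $b=k^{16}$. Equip
$\Omega=\{\pm1\}^b$ with the uniform probability measure, and write
$\langle f,x\rangle=\int_\Omega fx$. Let $r_1,\dots,r_b$ be the coordinate
functions, and put
\[
w_I=\prod_{j\in I}r_j,\qquad R_S=\prod_{j\in S}(1+r_j).
\]
The Riesz product $R_S$ is the probability density of the subcube
$\{r_j=1,\ j\in S\}$. The family $R_S-1$ is bounded in $L_1$ and takes the values
$0$ and $r_j$ at $S=\emptyset$ and $S=\{j\}$. It therefore behaves like a bounded
cube with edges $r_j$ at the origin. The same feature underlies the failure of
K-convexity in $L_1$; compare \cite{Pisier}.

The next lemma shows that certain exponentials have low degree along this family.
Its proof combines a random restriction, in the manner of H\aa stad \cite{Has},
with Minsky--Papert symmetrization. It uses Bonami's inequality \cite{Bonami},
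which states that for every complex function $g$ on a discrete cube,
\begin{equation}\label{eq:bonami}
\sum_Ik^{-|I|}|\langle g,w_I\rangle|^2\le\|g\|_{1+1/k}^2.
\end{equation}

\begin{lemma}\label{lem:switch}
Let $k$ be sufficiently large, and let $g:\Omega\to\mathbb C$ satisfy
\[
\re g\ge0,\qquad |g|\le2e^k,\qquad |g|\le k^2(1+\re g).
\]
Let $\Phi(s)$ be the average of $\exp(-\langle g,R_S\rangle)$ over all sets $S$ of
size $s$. Then $\Phi$ is within $4\cdot2^{-k}$ on $\{0,1,\dots,k^3\}$ of a
polynomial of degree at most $2k$.
\end{lemma}

\begin{proof}
Put $\kappa_S=1+\re\langle g,R_S\rangle\ge1$. For $I$ disjoint from $S$, the number
$c_S(I)=\langle g,R_Sw_I\rangle$ is a Walsh coefficient of the restriction $g_S$ of
$g$ to the subcube. We have $\|g_S\|_1\le k^2\kappa_S$ and
$\|g_S\|_\infty\le2e^k$, so that $\|g_S\|_{1+1/k}\le ek^2\kappa_S$.

Call a nonempty set $I$, disjoint from $S$, \emph{heavy for $S$} if
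$|c_S(I)|>\kappa_S(4k^3)^{-|I|}$. By \eqref{eq:bonami}, the number of heavy sets of
size $l$ is at most $e^2k^4(16k^7)^l\le k^{12l}$.

Choose a set $J\subset\{1,\dots,b\}$ of size $k^3$ uniformly at random. We examine
an unknown set $A\subset J$ by the following decision tree. Let $H$ be the set of
elements queried so far, and let $S=A\cap H$. If $J\setminus H$ contains a set that
is heavy for $S$, take the first such set in a fixed ordering, and query which of
its elements belong to $A$. Otherwise, stop.

A path with $l$ queries determines disjoint sets $I_1,I_2,\ldots\subset J$ of total
size $l$ and subsets $A_i\subset I_i$, where $I_i$ is heavy for
$A_1\cup\dots\cup A_{i-1}$. Without the requirement of lying in $J$, there are at
most $2^l\cdot2^l\cdot k^{12l}$ such sequences. Here we count the choices of the
sizes, of the subsets, and of the heavy sets. Each sequence lies in $J$ with
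probability at most $(k^3/b)^l$. Hence some path has $k$ or more queries with
probability at most $\sum_{l\ge k}(4/k)^l\le2^{-k}$.

Consider a set $J$ with no such path, and a leaf with data $H,S$. If $A$ reaches
this leaf and $z$ is its indicator vector, then $\langle g,R_A\rangle=Q_z(1)$,
where
\[
Q_z(\lambda)=\langle g,R_S\rangle+\sum_{\emptyset\ne I\subset J\setminus H}
c_S(I)\,\lambda^{|I|}\prod_{j\in I}z_j.
\]
None of these sets $I$ is heavy. For complex $|\lambda|\le2$, the sum therefore has
modulus at most $\kappa_S((1+\frac1{2k^3})^{k^3}-1)\le\kappa_S$. Thus
$|e^{-Q_z(\lambda)}|\le e$ on this disc. The $j$th Taylor coefficient of
$e^{-Q_z(\lambda)}$ is a polynomial of degree at most $j$ in $z$, and its modulus
is at most $e2^{-j}$. Truncation at degree $k$ gives error at most $e2^{-k}$ at
$\lambda=1$.

The indicator of a leaf has degree less than $k$ in $z$. Summing over the leaves,
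we approximate $\exp(-\langle g,R_A\rangle)$, for all $A\subset J$, within
$e2^{-k}$ by a polynomial of degree at most $2k$ in $z$. The average of a product
of $j$ distinct variables over $|A|=s$ is $\binom sj/\binom{k^3}j$, a polynomial of
degree $j$ in $s$. Finally, average over $J$. For the exceptional sets $J$ we use
the zero polynomial, whose error is at most $1$ because $\re g\ge0$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $p\le q$ and $\inf_k\lambda_k(p,q)>0$. For every $L\ge1$ there are $c,D>0$,
depending on $p,q,L$, with the following property. For all sufficiently large $N$
there is a symmetric convex compact set $V\subset DB_q$, covered by $N$ translates
of $B_q$, such that every ridge sum $h$ with
\[
\sup_{u\in V}|p(u)-h(u)|\le L
\]
has length at least $\exp(N^c)$.

Consequently, every DeepONet that approximates the $p$-nonexpansive operator
$G(u)(y)=(p(u),\dots,p(u))$ within $L$ on $V$ has branch width at least
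$\exp(N^c)$, for any continuous activation and any trunk.
\end{theorem}

\begin{proof}
Fix $0<\gamma<\inf_k\lambda_k(p,q)$, put $a=21L$, and fix an integer $T$ with
\begin{equation}\label{eq:T}
\gamma\sqrt{T/3}>2a+9.
\end{equation}
Let $k$ be the largest integer with $(2k^{16})^{16T^2}\le N$, and let $b$ and
$\Omega$ be as above. In this proof, $o(1)$ refers to $k\to\infty$ with $T$ and $a$
fixed.

\medskip
\noindent\emph{Step 1. The compact set.}
The space $L_1(\Omega)$ is isometric to $\ell_1^{2^b}$, with unit vectors
$e_\omega=2^b1_{\{\omega\}}$. Hence there is a linear map
$\iota:L_1(\Omega)\to X$ such that $F=p\circ\iota$ satisfies
\[
\gamma\|x\|_1\le F(x)\le q(\iota x)\le\|x\|_1.
\]
Let $B_1$ be the unit ball of $L_1(\Omega)$, and define
\[
U=T\conv\{\pm r_1,\dots,\pm r_b\}+5B_1,\qquad V=\tfrac1{21}\,\iota(4U).
\]
Then $V\subset DB_q$ with $D=(4T+20)/21$. A point of $4T\conv\{\pm r_j\}$ is the
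mean of a random vector with values $\pm4Tr_j$. The average of $16T^2$ independent
copies has mean square $L_2$-distance at most $1$ from that point. So $4U$ is
covered by $(2b)^{16T^2}\le N$ translates of $21B_1$, and $V$ is covered by $N$
translates of $B_q$.

Put $n=\lfloor\exp(k^{1/26})\rfloor$. Since $k$ grows as a power of $N$, it
suffices to exclude ridge sums of length $n$. After composing with $\iota$ and
rescaling, suppose that such a sum $h$ satisfies $|h-F|\le a$ on $4U$. Then
$|h|\le M=4T+20+a$ there. Apply Theorem~\ref{thm:weights} to $h/M$ and $B=4U$.
Since $F$ is $1$-Lipschitz and $B_1\subset4U$, for large $k$ we obtain a function
$P=\re\sum_jc_je^{i\langle f_j,\cdot\rangle}$ with
\begin{equation}\label{eq:P}
\sum_j|c_j|(1+\|f_j\|_\infty)\le2^{k/2},\qquad |P-F|\le a+1\quad\text{on }U.
\end{equation}

\medskip
\noindent\emph{Step 2. Riesz products with noise.}
For $S\subset\{1,\dots,b\}$, consider a Poisson process of points $(\tau,\omega)$
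in $\{e^{-k}\le|\tau|\le1/k\}\times\Omega$ with the finite intensity
\[
\frac{d\tau}{2Tk\,\tau^2}\otimes R_S(\omega)\,d\omega.
\]
Let $Z_S=\sum\tau e_\omega$, summed over its points, and put $\xi_S=R_S-1+Z_S$.
Let $\mu_s$ be the law of $\xi_S$ when $S$ is a uniformly random set of size $s$.

For a real function $f$ on $\Omega$, the exponential formula for Poisson processes
gives
\[
\E e^{i\langle f,\xi_S\rangle}=e^{-i\langle f,1\rangle}e^{-\langle g,R_S\rangle},
\qquad g=\psi(f)-if,
\]
where
\[
\psi(t)=\frac1{Tk}\int_{e^{-k}}^{1/k}\frac{1-\cos t\tau}{\tau^2}\,d\tau.
\]
Clearly $0\le\psi\le e^k$. For $2k\le|t|\le e^k$, integration over
$[1/|t|,2/|t|]$ gives $\psi(t)\ge|t|/(5Tk)$. Thus $|t|\le2k+5Tk\psi(t)$ whenever
$|t|\le e^k$. If $\|f\|_\infty\le e^k$ and $k$ is large, then $g$ satisfies the
hypotheses of Lemma~\ref{lem:switch}. Hence
\begin{equation}\label{eq:lowdeg}
s\mapsto\widehat\mu_s(f)\ \text{ is within }4\cdot2^{-k}\text{ on }
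\{0,\dots,k^3\}\text{ of a polynomial of degree}\le2k.
\end{equation}

The noise is small. For any $T$ independent processes of this kind, the sum
$\Gamma$ of all the values $|\tau|$ satisfies
\[
\E e^{k\Gamma}=\exp\Bigl(\frac1k\int_{e^{-k}}^{1/k}
\frac{e^{k\tau}-1}{\tau^2}\,d\tau\Bigr)\le e^{2k}.
\]
Therefore
\begin{equation}\label{eq:noise}
\Pr\bigl(\|Z_{S_1}+\dots+Z_{S_T}\|_1>3\bigr)\le e^{-k}.
\end{equation}

\medskip
\noindent\emph{Step 3. Comparison of two averages.}
For $0\le t<T$ and $0\le s\le k^3$, define
\[
\Psi_t(s)=\int P\,d\bigl(\mu_1^{*t}*\mu_s*\mu_0^{*(T-1-t)}\bigr).
\]
The underlying random vector is the sum of $t$ coordinate functions, one vector
$R_S-1$ of norm at most $2$, and $T$ noise terms. By \eqref{eq:noise}, it lies in
$U$ with probability at least $1-e^{-k}$. Since $|P|\le M$ on $U$ and
$|P|\le2^{k/2}$ everywhere, we have $|\Psi_t(s)|\le M+o(1)$.

By \eqref{eq:P}, the frequencies with $\|f_j\|_\infty>e^k$ contribute at most
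$2^{k/2}e^{-k}$ to $\Psi_t$. To the others we apply \eqref{eq:lowdeg}. It follows
that $\Psi_t$ is within $5\cdot2^{-k/2}$ on $\{0,\dots,k^3\}$ of a real polynomial
$\Pi_t$ of degree at most $2k$.

We now argue as in the polynomial lower bound for the OR function \cite{NS}. Let
$\Delta=\max_{[0,k^3]}|\Pi_t'|$. Then $|\Pi_t|\le M+1+\Delta/2$ on $[0,k^3]$, and
Markov's inequality for polynomials gives
\[
\Delta\le\frac{2(2k)^2}{k^3}\Bigl(M+1+\frac\Delta2\Bigr).
\]
So $\Delta=o(1)$, and $\Psi_t(1)-\Psi_t(0)=o(1)$. These differences telescope, and
we get
\begin{equation}\label{eq:tele}
\int P\,d\mu_1^{*T}-\int P\,d\mu_0^{*T}=o(1).
\end{equation}

Under $\mu_0^{*T}$, the random vector consists of noise only. By \eqref{eq:P} and
\eqref{eq:noise}, the second integral is at most $a+4+o(1)$. Under $\mu_1^{*T}$,
the vector is $r_{j_1}+\dots+r_{j_T}$ plus noise. This sum has $L_2$-norm at least
$\sqrt T$, so its $L_1$-norm is at least $\sqrt{T/3}$ by Khintchine's inequality.
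The first integral is therefore at least $\gamma\sqrt{T/3}-a-4-o(1)$. By
\eqref{eq:T}, the difference exceeds $1-o(1)$, which contradicts \eqref{eq:tele}.
\end{proof}

We now combine the two bounds. For $p\le q$, $N\ge3$ and $D>0$, let
$n_{p,q}(N,D)$ be the least $n$, possibly infinite, with the following property.
Every $p$-nonexpansive operator on a compact set $V\subset DB_q$ that is covered by
$N$ translates of $B_q$ is within $1$ of a ReLU DeepONet of branch width $n$.

\begin{theorem}\label{thm:main}
For a Hausdorff locally convex space $X$, the following are equivalent.
\begin{itemize}
\item[(i)] $X$ is B-convex.
\item[(ii)] For every $p$ there is $q\ge p$ such that, for each fixed $D$,
\[
n_{p,q}(N,D)\le\exp\bigl(N^{o(1)}\bigr)\qquad(N\to\infty).
\]
\end{itemize}
If $X$ is normed, they are also equivalent to the following.
\begin{itemize}
\item[(iii)] For every $p$ there are $q\ge p$ and a constant $C$ such that, for all
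$N$ and $D$,
\[
n_{p,q}(N,D)\le(2+D)^{C(\log N)^C}.
\]
\end{itemize}
The theorem remains true if, in the definition of $n_{p,q}$, the activation may be
any continuous function chosen for the given operator.
\end{theorem}

\begin{proof}
Assume (i), and choose $q_0\ge p$ with $\lambda_k(p,q_0)\to0$. If $X$ is normed,
take $q_0$ to be a multiple of the norm. Theorem~\ref{thm:upper} with
$\varepsilon=1/6$ gives (ii), and (iii) in the normed case, for $q=6q_0$. Clearly
(iii) implies (ii).

If (i) fails, there is $p$ with $\inf_k\lambda_k(p,q)>0$ for every $q\ge p$. For
each such $q$, Theorem~\ref{thm:lower} with $L=1$ gives $c,D>0$ such that
$n_{p,q}(N,D)\ge\exp(N^c)$ for all large $N$, whatever the activation. So (ii)
fails.
\end{proof}

In Banach spaces, the characterization can be stated for a fixed compact set and
accuracy tending to zero. Let $\mathcal N(V,\varepsilon)$ denote the least number
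of closed balls of radius $\varepsilon$ that cover $V$.

\begin{corollary}
Let $X$ be a Banach space.
\begin{itemize}
\item[1)] If $X$ is B-convex, there is $C=C(X)$ such that every $1$-Lipschitz
operator on a compact subset $V$ of the unit ball is, for every $0<\varepsilon<1$,
within $\varepsilon$ of a ReLU DeepONet of branch width at most
\[
\exp\Bigl(C\log^C\bigl(3\,\mathcal N(V,\varepsilon/6)/\varepsilon\bigr)\Bigr).
\]
\item[2)] If $X$ is not B-convex, its unit ball contains a symmetric convex compact
set $V$ with the following property. For every positive integer $L$ there are
$c>0$ and arbitrarily small $\varepsilon$ for which every ridge sum within
$\varepsilon$ of the norm on $V$ has length at least
\[
\exp\Bigl(\bigl(\mathcal N(V,\varepsilon/L)/\varepsilon\bigr)^c\Bigr).
\]
\end{itemize}
\end{corollary}

\begin{proof}
Part 1) follows from Theorem~\ref{thm:upper}. For part 2), let $(L_j)$ take every
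positive integer value infinitely often. Let $c_j,D_j$ be the constants of
Theorem~\ref{thm:lower} for $p=q=\|\cdot\|$ and error $3L_j$. They depend only on
the value of $L_j$. Choose $\rho_j>0$ so that
\[
\sum_i\rho_iD_i\le1,\qquad \sum_{i>j}\rho_iD_i\le\rho_j,\qquad
\varepsilon_j:=3L_j\rho_j\to0.
\]
Then choose inductively large integers $N_j$ and corresponding sets $V_j$ from
that theorem, with
$N_j\ge\rho_j^{-1}\mathcal N(\sum_{i<j}\rho_iV_i,\rho_j)$.

The set $V=\sum_j\rho_jV_j$ is symmetric, convex and compact, and it contains each
$\rho_jV_j$. Covering the earlier summands, the $j$th summand and the tail
separately gives $\mathcal N(V,\varepsilon_j/L_j)/\varepsilon_j\le N_j^2$.
Approximation within $\varepsilon_j$ on $\rho_jV_j$ needs length at least
$\exp(N_j^{c_j})$. It remains to restrict to the indices with $L_j=L$.
\end{proof}

\begin{remark}
The dichotomy is specific to a shallow branch. In the notation of the proof of
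Theorem~\ref{thm:upper}, inequality \eqref{eq:p0} shows that a scalar
$p$-nonexpansive function $G$ is within $3$ of
\[
\min_i\Bigl(G(u_i)+\max_jf_j(u-a_i)\Bigr).
\]
This is a ReLU network with $N^2$ measurements, $O(N^3)$ neurons and depth
$O(\log N)$, and it exists in every locally convex space. Thus, outside the
B-convex class, polynomially many measurements contain the required information,
but one hidden layer cannot combine them efficiently.
\end{remark}

\begin{remark}
In Theorem~\ref{thm:upper}, ReLU may be replaced by any continuous Tauber--Wiener
activation in the sense of \cite{Chen,Ism}, provided that proportional functionals
are counted once. Indeed, each ReLU neuron can be approximated on $V$ by neurons
with the same direction. The size of the trunk is not estimated here, since it
depends on the regularity of the output functions, about which nothing is assumed.
\end{remark}

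\section{Examples illustrating Theorem~\ref{thm:main}}

The universality theorem of \cite{Ism} applies to all the spaces below.
Theorem~\ref{thm:main} divides them into two classes.

\medskip

\noindent\textbf{Example 1.}
Let $X=\ell_\alpha$ or $X=L_\alpha(\mu)$, where $1<\alpha<\infty$. The dual has
type $t$ with $t'=\max(2,\alpha)$. Hence Theorem~\ref{thm:upper} holds with
\[
\beta(N)=C_\alpha(\log N)^{4\max(2,\alpha)+7}.
\]
The same bound holds in closed subspaces of these spaces, and therefore in the
Sobolev spaces $W^{k,\alpha}$.

\medskip

\noindent\textbf{Example 2.}
Let $X=\ell_1$ or $X=L_1[0,1]$. These spaces contain every $\ell_1^k$
isometrically, so Theorem~\ref{thm:lower} applies to the functional
$u\mapsto\|u\|_1$. Along the Lebesgue scale, the worst-case width is thus
quasi-polynomial for $1<\alpha<\infty$ and at least $\exp(N^c)$ at $\alpha=1$.

\medskip

\noindent\textbf{Example 3.}
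Let $X=c_0$ or $X=C(K_1)$, where $K_1$ is an infinite compact metric space. Since
$\ell_1^k$ embeds isometrically in $\ell_\infty^{2^k}$, these spaces are not
B-convex. The networks of the Chen--Chen theorem can therefore need width
$\exp(N^c)$, and replacing point sensors by arbitrary measures does not remove
this cost.

\medskip

\noindent\textbf{Example 4.}
The reflexive space $(\bigoplus_k\ell_1^k)_{\ell_2}$ is not B-convex, whereas James
\cite{James} constructed a nonreflexive B-convex space. Reflexivity is therefore
neither sufficient nor necessary for the quasi-polynomial bound.

\medskip

\noindent\textbf{Example 5.}
Let $X$ be the Schwartz space $\mathcal S(\R^n)$, the space of test functions
$\mathcal D(U)$, or any other nuclear space. Every seminorm $p$ is dominated by a
Hilbertian seminorm $q$. Thus $X$ is B-convex, and Theorem~\ref{thm:upper} holds
for this pair with $\beta(N)=C(\log N)^{15}$.

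\medskip

\noindent\textbf{Example 6.}
Let $X=C(\R^n)$ with the compact-open topology, and let $p$ be the supremum over
the closed unit ball. On functions supported in that ball, every seminorm $q\ge p$
is equivalent to $p$. These functions contain every $\ell_\infty^k$ isometrically,
so $\inf_k\lambda_k(p,q)>0$. Hence no choice of $q$ avoids the lower bound.

\section{Conclusion}

Although topological DeepONets with one hidden branch layer are universal on all
Hausdorff locally convex spaces, their worst-case width for Lipschitz operators is
at most $\exp(N^{o(1)})$ precisely on the B-convex ones. For normed spaces there is
a gap: the width is either at most quasi-polynomial in the covering number or at
least exponential in a power of it. In the second case, the norm is already a hard
function, regardless of the measurements, the activation and the weights.

We have not optimized the exponents. In particular, our proof does not decide
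whether the quasi-polynomial bound can be made polynomial in every B-convex Banach
space.

\end{document}
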